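# On the complexity of logistic regression models with bounded parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** model complexity, logistic regression, Fisher information, Jeffreys prior, mean-value parametrization

## Abstract

We give a short derivation of the collapse of complexity found by Bulso, Marsili and Roudi (2019) for logistic models with $n$ binary inputs and weights in $[-\Theta,\Theta]$. For uniform inputs, the Fisher volume is $(\kappa_n\Theta^2/n)^{n/4}$, where $\kappa_n$ eventually lies between two positive absolute constants. The upper bound takes one application of the Cauchy–Schwarz inequality and one change of variables, and it holds for every dimension and every input distribution. It also shows that the original asymptotic formula, which has the constant $8\pi e^2\approx185.7$, is false as stated: it is too large by an exponential factor. We prove the correct asymptotic equivalent, prefactor included, in which the constant is approximately $34.46$.

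## 1 Introduction

When logistic regression models are compared by Bayesian Model Selection with Jeffreys prior, or by Minimum Description Length, each is charged the logarithm $C$ of its volume in the Fisher metric (Rissanen, 1996; Balasubramanian, 1997). This volume rarely has a closed form, so one wants to know how it depends on the number of inputs, on their distribution and on the range of the weights.

For unrestricted weights, Jeffreys prior was studied by Ibrahim and Laud (1991) and Chen et al. (2008), and Dowty (2014) bounded the volume from both sides. The same integral enters the minimax regret of logistic prediction (Jacquet et al., 2021). Drmota et al. (2025, 2026) found the behaviour of its integrand for large weights, in fixed dimension and with inputs uniform on a ball.

Bulso et al. (2019) considered the opposite regime, where the weights are bounded by a fixed $\Theta$ and the number $n$ of uniform binary inputs grows. Their main asymptotic result (their equation 10, derived in their Appendix B) is $e^C\sim S_n$, where

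$$
S_n=\frac{2}{\sqrt{\pi n}}\left(\frac{8\pi e^2\Theta^2}{n}\right)^{n/4}. \tag{1}
$$

The volume thus collapses beyond a critical dimension proportional to $\Theta^2$, and they expect the same for other input distributions. Their derivation is the only one we know. It approximates each entry of the Fisher matrix by the Central Limit Theorem, drops the off-diagonal entries and integrates in spherical coordinates.

The collapse can be proved without estimating any entry. The Fisher matrix is the Jacobian of the map to mean-value parameters, and these lie in an ellipsoid whose volume is at most that of the unit ball. The Fisher volume is at most the geometric mean of the volumes of the box and of this ellipsoid.

The ingredients of this argument are known. Mean-value parameters are classical (Barndorff-Nielsen, 1978), and Dowty (2014) studies them for logistic models. Integrating a Hessian determinant through the gradient map is a device of convex geometry, used for instance by Klartag (2006). In one dimension, our Cauchy–Schwarz step is the bound of the Fisher–Rao distance by the square root of the Jeffreys divergence (see Nielsen, 2023). We have not seen them applied to the present problem.

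The resulting bound contradicts $e^C\sim S_n$, so that statement cannot be proved literally. We prove the scaling law it expresses, and then the asymptotic equivalence with corrected constants, under the original hypotheses.

Section 2 states the results and contains the short proof of the scaling law. Appendix A computes the exact constants. Appendix B, which is independent of the rest, treats the bounds of Bulso et al. for unrestricted weights.

## 2 The complexity of regularized models with binary inputs

Let the input $x\in\{-1,1\}^n$ have distribution $\nu$, and write $\mathrm E$ for the average over $x$. The model $p(y|x)=e^{y\,\theta\cdot x}/(2\cosh\theta\cdot x)$, with $y=\pm1$, has Fisher matrix

$$
F(\theta)=\mathrm E\left[\cosh^{-2}(\theta\cdot x)\,xx^\top\right]. \tag{2}
$$

For a measurable set $U\subseteq\mathbb R^n$ of Euclidean volume $|U|$, put $V(U)=\int_U\sqrt{\det F}\,d\theta$. The complexity of the regularized model is defined by

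$$
e^C=V(K),\qquad K=[-\Theta,\Theta]^n. \tag{3}
$$

The matrix $\Sigma=\mathrm E[xx^\top]$ is positive semidefinite with trace $n$, so $\det\Sigma\le1$. By Stirling's inequality, the unit ball has volume

$$
v_n=\frac{\pi^{n/2}}{\Gamma(n/2+1)}\le\frac1{\sqrt{\pi n}}\left(\frac{2\pi e}{n}\right)^{n/2}.
$$

The scaling law consists of two bounds. *For every $n\ge1$, every $\Theta>0$ and every $\nu$,*

$$
e^C\le\left(\frac{\det\Sigma}{\pi n}\right)^{1/4}\left(\frac{8\pi e\,\Theta^2}{n}\right)^{n/4}. \tag{4}
$$

*For uniform $\nu$, fixed $\Theta$ and $n\to\infty$,*

$$
e^C\ge\left(\frac{(96/\pi-o(1))\,\Theta^2}{n}\right)^{n/4}. \tag{5}
$$

### 2.1 A worked example: n = 1

With one input, $F=\cosh^{-2}\theta$ is the derivative of $\tanh\theta$, whose range has length $2$. Therefore

$$
e^{2C}=\left(\int_{-\Theta}^{\Theta}\sqrt F\,d\theta\right)^2\le2\Theta\int_{-\Theta}^{\Theta}F\,d\theta\le2\Theta\cdot2 .
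$$

In general the interval $(-1,1)$ is replaced by an ellipsoid. The collapse comes from the small volume of that ellipsoid in high dimension.

### 2.2 The upper bound

If $\Sigma$ is singular then $\det F=0$ everywhere, so assume that it is not. Then $F$ is positive definite, and

$$
m(\theta)=\mathrm E\left[x\tanh(\theta\cdot x)\right]
$$

is the gradient of the strictly convex function $\mathrm E\log\cosh(\theta\cdot x)$. Hence $m$ is injective, with Jacobian matrix $F$.

Every vector $u$ satisfies $u\cdot m\le\mathrm E|u\cdot x|\le\sqrt{u^\top\Sigma u}$. Taking $u=\Sigma^{-1}m$ places $m$ in the ellipsoid $m^\top\Sigma^{-1}m\le1$, of volume $v_n\sqrt{\det\Sigma}$. By Cauchy–Schwarz and the change of variables $\theta\mapsto m$,

$$
V(U)^2\le|U|\int_U\det F\,d\theta=|U|\,|m(U)|\le|U|\,v_n\sqrt{\det\Sigma}. \tag{6}
$$

With $U=K$ and $|K|=(2\Theta)^n$, this gives equation 4. ∎

### 2.3 The lower bound

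Now let $\nu$ be uniform, and write $w(x)=\cosh^{-2}(\theta\cdot x)$. Every diagonal entry of $F$ equals $\lambda(\theta)=\mathrm E\,w\le1$. We show that few eigenvalues fall appreciably below $\lambda$, and that none is very small. Fix $0<\varepsilon<1$.

The functions $x_ix_j$ with $i<j$ are orthonormal, and $F_{ij}=\mathrm E[w\,x_ix_j]$. Bessel's inequality gives

$$
\operatorname{tr}\left[(F-\lambda I)^2\right]=2\sum_{i<j}F_{ij}^2\le2\,\mathrm E\,w^2\le2\lambda .
$$

So at most $2/(\varepsilon^2\lambda)$ eigenvalues lie below $(1-\varepsilon)\lambda$.

Given a unit vector $u$, choose $i$ with $u_i^2\ge1/n$, and let $x'$ be $x$ with its $i$-th sign reversed. Then $(u\cdot x)^2+(u\cdot x')^2\ge2u_i^2\ge2/n$. Since $\log\cosh$ is 1-Lipschitz, $w(x')\ge e^{-4\Theta}w(x)$. It follows that

$$
u^\top Fu=\tfrac12\,\mathrm E\left[w(x)(u\cdot x)^2+w(x')(u\cdot x')^2\right]\ge\frac{e^{-4\Theta}\lambda}{n}.
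$$

The two facts together give

$$
\det F\ge\big((1-\varepsilon)\lambda\big)^n\left(\frac{e^{-4\Theta}}{n}\right)^{2/(\varepsilon^2\lambda)}. \tag{7}
$$

We only need the average $\bar\lambda$ of $\lambda$ over $K$. When $\theta$ is uniform on $K$, the variable $\theta\cdot x$ is a sum of $n$ independent variables uniform on $[-\Theta,\Theta]$. The classical local limit theorem says that, for independent identically distributed variables with bounded density and finite variance, the density of the standardized sum converges uniformly to the standard normal density (Petrov, 1975, Chapter VII). As $\int\cosh^{-2}z\,dz=2$, dominated convergence gives

$$
\bar\lambda\sim\frac{2}{\sqrt{2\pi n\Theta^2/3}}=\sqrt{\frac{6}{\pi n\Theta^2}}.
$$

Because $\lambda\le1$, the set where $\lambda\ge(1-\varepsilon)\bar\lambda$ fills at least a fraction $\varepsilon\bar\lambda$ of $K$. Integrating the square root of equation 7 over this set, we obtain

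$$
e^C\ge(2\Theta)^n\big((1-\varepsilon)^2\bar\lambda\big)^{n/2}e^{-O(\sqrt n\log n)}
=\left(\frac{\big(96(1-\varepsilon)^4/\pi+o(1)\big)\Theta^2}{n}\right)^{n/4}.
$$

Since $\varepsilon$ is arbitrary, equation 5 follows. ∎

### 2.4 The critical dimension

For uniform inputs and all large $n$, equations 4 and 5 give $e^C=(\kappa_n\Theta^2/n)^{n/4}$ with $30<\kappa_n<69$. In particular $C=\log S_n+O(n)$ and $C\sim\log S_n$. On the other hand, equation 4 gives

$$
e^C/S_n\le\tfrac12(\pi n)^{1/4}e^{-n/4}.
$$

So $S_n$ is an upper bound in every dimension, but it is not an asymptotic equivalent.

The exponential discrepancy arises because the original derivation integrates over the ball of radius $\sqrt n\,\Theta$, which contains $K$ but is much larger. The off-diagonal entries also matter for the prefactor: together they reduce one eigenvalue by a factor of order $n$.

The correct formula has the same shape as equation 1. Let $a\approx0.980$ be the unique solution of $\int_0^1e^{a(1-t^2)}dt=2$. *For uniform $\nu$, fixed $\Theta$ and $n\to\infty$,*

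$$
e^C\sim\frac{P(\Theta)}{\sqrt n}\left(\frac{\kappa\,\Theta^2}{n}\right)^{n/4}, \tag{8}
$$

*in the sense that the ratio tends to one, where*

$$
\kappa=\frac{2048}{\pi}\,a\,e^{1-4a}\approx34.46,\qquad
P(\Theta)=\frac{2\pi}{\Theta}\sqrt{\frac{a}{3(4a-1)}}\;\exp\left(\frac{2a-1}{4}-\frac{\pi^2a}{12\Theta^2}\right).
$$

The proof is in Appendix A. The critical dimension of Bulso et al., at which the base of the power equals one, is therefore $\kappa\Theta^2$ instead of $8\pi e^2\Theta^2$. Equation 8 also shows that the ratio of the volumes in dimensions $n+1$ and $n$ tends to zero, so the complexity is eventually strictly decreasing.

## 3 Conclusions

Bounded weights make the Fisher volume collapse because the box has volume $(2\Theta)^n$, while the mean-value parameters occupy a volume of at most $(2\pi e/n)^{n/2}$. Neither independence of the inputs nor a Gaussian limit is involved. For every input distribution, the volume is below one once $n\ge8\pi e\,\Theta^2$ and tends to zero faster than exponentially. Correlations only lower the bound, through $\det\Sigma$. Uniform inputs show that the scale $\Theta^2$ of this threshold is the right one in the large-$n$ formula.

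## A Proof of equation 8

Here $\nu$ is uniform, $r^2=\sum_k\theta_k^2$ and $s=\sum_k\theta_k^4$. Implied constants depend only on $\Theta$.

A Gaussian approximation of $F$ cannot hold on all of $K$, since $\theta\cdot x$ may be small or confined to a lattice. Equation 6 removes this difficulty, because it lets us discard any set of small Euclidean volume without studying $F$ on it. That typical weights improve the Gaussian approximation is a known phenomenon (Klartag and Sodin, 2012).

**The exceptional set.** For $i<j$ put

$$
\rho_{ij}(\theta)=\int_{|\omega|\ge1/\Theta}e^{-|\omega|}\prod_{k\ne i,j}|\cos\omega\theta_k|\,d\omega .
$$

Let $B\subset K$ be the set where $r<\Theta\sqrt n/5$ or some $\rho_{ij}>n^{-3}$. The first condition holds on a volume of at most $(2\pi e/25)^{n/2}\Theta^n=o(\Theta^n)$.

For the second, fix an integer $\ell$ with $\int_0^\pi|\cos t|^\ell dt\le1/3$. If $L=|\omega|\Theta\ge1$, the average of $|\cos\omega\theta_k|^\ell$ over $\theta_k$ is at most $\lceil L/\pi\rceil/(3L)\le1/3$. By Jensen's inequality for the measure $\frac12e^{-|\omega|}d\omega$, the average of $\rho_{ij}^\ell$ over $K$ is at most $2^\ell3^{2-n}$. By Markov's inequality, the second condition holds on a volume of at most $(2\Theta)^nn^2(2n^3)^\ell3^{2-n}=o(\Theta^n)$.

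Thus $|B|\le\Theta^n$ for large $n$. Among sets of a given volume, a centred ball maximizes the integral of $r^{-n/2}$, so $\int_Br^{-n/2}d\theta\le2\sqrt{v_n|B|}$. Together with equation 6, this gives

$$
V(B)+\int_Br^{-n/2}\,d\theta\le3\left(\frac{2\pi e\,\Theta^2}{n}\right)^{n/4}. \tag{9}
$$

**The determinant outside $B$.** Let $\theta\in K\setminus B$, so that $r^2$ is of order $n$. For $|t|\le1$, the function $-\log\cos t-t^2/2$ is nonnegative and equals $t^4/12+O(t^6)$. Hence, for $|\omega|\le1/\Theta$,

$$
\prod_k\cos\omega\theta_k=e^{-r^2\omega^2/2}\left(1-\frac{s\omega^4}{12}+O(n\omega^6+n^2\omega^8)\right).
$$

Suppose that $q(\omega)=q_0+q_2\omega^2+O(\omega^4)$, with bounded coefficients, and that $q(\omega)=O(e^{-|\omega|})$. Taking Gaussian moments gives

$$
\int q(\omega)\prod_k\cos\omega\theta_k\,d\omega=\frac{\sqrt{2\pi}}{r}\left[q_0\left(1-\frac{s}{4r^4}\right)+\frac{q_2}{r^2}+O(n^{-2})\right]. \tag{10}
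$$

Indeed, the range $|\omega|\ge1/\Theta$ contributes $O(n^{-3})$ to the left side by the definition of $B$, and an exponentially small amount to the Gaussian moments. Equation 10 also holds with two coordinates deleted from the product, from $r$ and from $s$.

The Fourier representation of $\cosh^{-2}$ is

$$
\cosh^{-2}z=\int\psi(\omega)e^{\mathrm i\omega z}d\omega,\qquad
\psi(\omega)=\frac{\omega}{2\sinh(\pi\omega/2)}=\frac1\pi-\frac{\pi\omega^2}{24}+O(\omega^4),
$$

and $z^2\cosh^{-2}z$ is represented in the same way by $-\psi''$. We apply equation 10 three times:

- with $q=\psi$, for the diagonal entry $\lambda$;
- with $q=-\psi\sin\omega\theta_i\sin\omega\theta_j$ and coordinates $i\neq j$ deleted, for $F_{ij}$;
- with $q=-\psi''$, for $\theta^\top F\theta$.

The results are

$$
\lambda=\sqrt{\frac{2}{\pi r^2}}\left[1-\frac{\pi^2}{24r^2}-\frac{s}{4r^4}+O(n^{-2})\right],
$$

$$
\frac{F_{ij}}{\lambda}=-\frac{\theta_i\theta_j}{r^2}+O(n^{-2}),\qquad
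\frac{\theta^\top F\theta}{\lambda}=\frac{\pi^2}{12}+O(n^{-1}).
$$

Put $u=\theta/r$ and write $F/\lambda=I-uu^\top+R$. Then $R_{ii}=u_i^2$ and $R_{ij}=O(n^{-2})$ for $i\ne j$. So $\operatorname{tr}R=1$, and the row sums show that $R$ has operator norm $O(1/n)$.

Split $\mathbb R^n$ into $u^\perp$ and the line through $u$. The block of $F/\lambda$ on $u^\perp$ has determinant $\exp(\operatorname{tr}R+O(1/n))=e+O(1/n)$. Its Schur complement is $u^\top Fu/\lambda+O(n^{-2})=\pi^2/(12r^2)+O(n^{-2})$. Therefore, uniformly on $K\setminus B$,

$$
\sqrt{\det F}\sim\frac{g(\theta)}{\sqrt n}\left(\frac2\pi\right)^{n/4}r^{-n/2},\qquad
g(\theta)=\pi\sqrt{\frac{e\,n}{12r^2}}\,\exp\left(-\frac{\pi^2n}{48r^2}-\frac{ns}{8r^4}\right). \tag{11}
$$

The function $g$ is bounded on $K\setminus B$, uniformly in $n$.

**The integral over the box.** Let $Z(b)=\int_{-1}^1e^{-bt^2}dt$, and let $\mu_2,\mu_4$ be the second and fourth moments of the density $e^{-bt^2}/Z(b)$ on $[-1,1]$. The identity

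$$
(r/\Theta)^{-n/2}=\frac1{\Gamma(n/4)}\int_0^\infty b^{n/4-1}e^{-br^2/\Theta^2}db
$$

separates the coordinates. With $b=e^\tau$ it gives

$$
I_n:=\int_Kr^{-n/2}d\theta=\frac{\Theta^{n/2}}{\Gamma(n/4)}\int_{\mathbb R}e^{nh(\tau)}d\tau,\qquad h(\tau)=\frac\tau4+\log Z(e^\tau).
$$

Integration by parts yields $b\mu_2=\frac12-e^{-b}/Z$ and $b\mu_4=\frac32\mu_2-e^{-b}/Z$. Consequently

$$
h'(\tau)=\frac14-b\mu_2=\left(2\int_0^1e^{b(1-t^2)}dt\right)^{-1}-\frac14,
$$

which decreases strictly from $1/4$ to $-1/4$. So $h$ is concave, with its only maximum at $b=a$. There

$$
Z=4e^{-a},\qquad\mu_2=\frac1{4a},\qquad\mu_4=\frac{3-2a}{8a^2},\qquad h''=-\frac{a(1-\mu_2)}4=-\frac{4a-1}{16}.
$$

Laplace's method and $\Gamma(n/4)\sim\sqrt{8\pi/n}\,\big(n/(4e)\big)^{n/4}$ now give

$$
\left(\frac2\pi\right)^{n/4}I_n\sim\frac{2}{\sqrt{4a-1}}\left(\frac{\kappa\Theta^2}{n}\right)^{n/4},\qquad\kappa=\frac{8e}{\pi}\,aZ(a)^4. \tag{12}
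$$

Since $aZ(a)^4\ge Z(1)^4\ge(4/3)^4$, we have $\kappa>2\pi e$. Both terms in equation 9 are therefore exponentially smaller than the quantity in equation 12.

Finally, draw $\theta$ from the density $r^{-n/2}/I_n$ on $K$. By the identity above, this amounts to drawing $\tau$ with density proportional to $e^{nh(\tau)}$, and then drawing the $\theta_k/\Theta$ independently with density $e^{-bt^2}/Z(b)$. As $b\to a$ in probability, Chebyshev's inequality gives $r^2/n\to\Theta^2\mu_2(a)$ and $s/n\to\Theta^4\mu_4(a)$ in probability. The probability of $B$ tends to zero by equation 9, so bounded convergence gives

$$
\frac1{I_n}\int_{K\setminus B}g\,r^{-n/2}d\theta\longrightarrow\frac\pi\Theta\sqrt{\frac{ea}{3}}\,\exp\left(-\frac{\pi^2a}{12\Theta^2}-\frac{3-2a}{4}\right).
$$

Combining this limit with equations 9, 11 and 12 proves equation 8. ∎

## B Bounds for un-regularized models

For weights ranging over $\mathbb R^n$, Bulso et al. (2019) prove an upper bound (their equation 9) and propose a lower bound on numerical evidence. Both follow from one identity. The proof of the upper bound below is theirs, and we do not claim to simplify it. The lower bound is a weighted form of the Cauchy–Schwarz step in Theorem 13 of Dowty (2014).

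Assume that $\Sigma$ is nonsingular. Let $\alpha$ range over the sets of $n$ linearly independent configurations, and let $X^\alpha$ be the matrix with these rows. Put

$$
\nu_\alpha=\prod_{x\in\alpha}\nu(x),\qquad W=\sum_\alpha\nu_\alpha,\qquad f_\alpha(\theta)=\frac{|\det X^\alpha|}{\pi^n\prod_{x\in\alpha}\cosh(\theta\cdot x)}.
$$

Each $f_\alpha$ integrates to one, by the substitution $\theta\mapsto X^\alpha\theta$. The Cauchy–Binet formula reads $\det F=\pi^{2n}\sum_\alpha\nu_\alpha f_\alpha^2$. Integrating the inequalities

$$
W^{-1/2}\sum_\alpha\nu_\alpha f_\alpha\le\Big(\sum_\alpha\nu_\alpha f_\alpha^2\Big)^{1/2}\le\sum_\alpha\sqrt{\nu_\alpha}\,f_\alpha
$$

gives

$$
\pi^n\sqrt W\le V(\mathbb R^n)\le\pi^n\sum_\alpha\sqrt{\nu_\alpha}. \tag{13}
$$

The two sides coincide when $\nu$ is supported on exactly $n$ independent configurations.

If $\nu$ is the empirical distribution of $T$ observations, then $T^nW$ counts the sets of $n$ observations that form a basis. Fix one such set. Each of the other $T-n$ observations is a nonzero vector and can be exchanged into it, so $T^nW\ge T-n+1$. Hence

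$$
V(\mathbb R^n)\ge\pi^n\sqrt{(T-n+1)/T^n},
$$

which is the proposed lower bound. ∎
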